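\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\sloppy

\title{On Zero-Error Multiple-Access in a Vector Disjunctive Channel with Public Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the multiple-access system from \cite{FZSF}, $S$ users share one code, and each of them permutes the $Q$ subchannels at random in every tact. The permutations are secret, and for large $S$ the relative sum rate approaches $\ln 2$. We ask what remains when the permutations are public, so that every tuple of messages has to be decodable. Let $S$ be sufficiently large, let $Q\to\infty$, and let the codewords be aligned in time. We show that the largest zero-error relative sum rate, over all codes and decoders, is exactly $(1-1/S)^{S-1}$ if a codeword lasts at most $S^{1/5}$ tacts. For any duration it is within $S^{-1/5}$ of this value, which is the capacity of the collision channel and tends to $1/e$. We also show that if long subranges are permuted instead of single subchannels, then $5/4$ of this value can be approached for every $S\ge2$.
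\end{abstract}

\section{Introduction}
We study a noiseless vector disjunctive (OR) channel with $Q$ subchannels and $S\ge2$ active users. In tact $\tau$ user $i$ sends a binary vector $\mathbf{x}_i^{(\tau)}$ of length $Q$, and the base station observes
\[
\mathbf{y}^{(\tau)}=\mathbf{x}_1^{(\tau)}\vee\dots\vee\mathbf{x}_S^{(\tau)}.
\]

The users of this channel need not be coordinated. With vanishing average error probability they can reach a relative sum rate (bits per subchannel per tact) of $\ln2$ with separate decoding and of $1$ with joint decoding \cite{CHV,ZH}. A standard way to avoid coordination is to give everybody the same code and to separate the users by random permutations \cite{G,OFZ,FZSF}. Frolov, Zyablov, Sidorenko and Fischer \cite{FZSF} do this with $q$-ary Kautz--Singleton codes \cite{KS}. For $S>q\ln2+1$ they obtain the asymptotic relative sum rate $\frac{\log_2q-1}{\log_2q+1}\ln2$.

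In \cite{FZSF} the permutations of a user are hidden from the other users, and the failure probability is averaged over the permutations for fixed messages. What is this secrecy worth? If the permutations are published or leaked, then the messages may depend on them. Reliable transmission now requires that, for a typical choice of the permutations, \emph{no} tuple of messages leads to a failure.

One can meet this requirement by treating the channel as a collision channel, whose symmetric zero-error capacity is
\[
\kappa_S=\left(1-1/S\right)^{S-1}
\]
by a theorem of Massey and Mathys \cite{MM}. This looks wasteful, since a disjunction keeps information that a collision destroys. To our knowledge, no upper bound below the trivial value $1$ was known for this problem. The bounds for superimposed codes \cite{DR,EFF} limit the sum rate to $O(\log S/S)$, but they concern users who send words of one unpermuted code. The general theory in \cite{Zh} tells when two users can have positive zero-error rates. The sharp results in \cite{T,FH} concern two users, one of whose words is known to the receiver.

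Our results are as follows. For large $S$ we prove that no code and no decoder exceeds $\kappa_S$ if a codeword lasts at most $S^{1/5}$ tacts, and that none exceeds $\kappa_S+S^{-1/5}$ for any duration (Theorem~\ref{th:upper}). Above these rates all but an exponentially small fraction of the permutations are bad. The bound is proved for aligned codewords, so it holds for every system that has to work for all delays. Thus, for many users, publishing the permutations lowers the relative sum rate to $1/e$. We then show that part of the loss is due to permuting single subchannels. If whole subranges of sufficient length are permuted, the zero-error rate $\frac54\kappa_S$ can be approached for every $S\ge2$, and $0.47$ for large $S$ (Theorem~\ref{th:sub}).

\section{Basic signal-code construction}

\subsection{Transmission}
A codeword lasts $t$ tacts. Let $\Omega_\tau$ be the set of the $Q$ positions of tact $\tau$, let $\Omega=\Omega_1\cup\dots\cup\Omega_t$ and $n=Qt$. We identify a binary $Q\times t$ matrix with the set of its ones. For $X\subseteq\Omega$ and a set $G$ of tacts we write $X_\tau=X\cap\Omega_\tau$ and $X_G=\bigcup_{\tau\in G}X_\tau$. We write $\log$ for $\log_2$ and $x^+$ for $\max\{x,0\}$.

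A code $\cC$ is an arbitrary nonempty family of subsets of $\Omega$, common to all the users. Put $k=\log|\cC|$. The relative sum rate is $\rho=Sk/n$.

User $i$ has a \emph{key} $\pi_i$, which consists of one permutation of each $\Omega_\tau$. All $St$ permutations are uniform and independent. To send $c_i\in\cC$ the user transmits $\pi_ic_i$.

\begin{example}
In \cite{FZSF} the code $\cC$ consists of the words of a Kautz--Singleton code, each cut into $m$ parts, stacked and padded with zero rows. The case $t=1$ describes one interleaver acting on the whole codeword.
\end{example}

\subsection{Reception}
The base station knows the keys and may decode the users jointly. We call the keys \emph{good} if the map
\[
(c_1,\dots,c_S)\mapsto\pi_1c_1\cup\dots\cup\pi_Sc_S
\]
is injective on $\cC^S$. Let $P_0$ be the probability that the keys are good.

We use two forms of the bounded differences inequality \cite{McD}. If $f$ is a function of at most $n$ independent variables, and changing one of them changes $f$ by at most $1$, then
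\begin{equation}\label{eq:c1}
\Pb(|f-\E f|\ge x)\le2e^{-2x^2/n}.
\end{equation}
If $f$ is a function of independent uniform permutations of total length $N$, and a transposition in one of them changes $f$ by at most $2$, then
\begin{equation}\label{eq:c2}
\Pb(|f-\E f|\ge x)\le2e^{-x^2/(8N)}.
\end{equation}

\subsection{Sum rate}
The following lower bound is the idea of \cite{MM} in our setting.

\begin{theorem}\label{th:lower}
For $S\ge2$ and $0<\varepsilon<\kappa_S$ there is $\theta>0$ such that, for all large $Q$ and all $t$, some code has $\rho\ge\kappa_S-\varepsilon$ and $P_0\ge1-2^{-\theta n}$.
\end{theorem}
\begin{IEEEproof}
Fix a set $U$ with $m=\lfloor Q/S\rfloor$ positions in each tact. Let $\cC$ be spanned over $\F_2$ by $k=\lceil(\kappa_S-\varepsilon)n/S\rceil$ random vectors supported on $U$. Let $U^{(i)}$ be the set of $j\in U$ such that $\pi_i(j)\notin\pi_{i'}U$ for all $i'\ne i$. The base station sees $c_i$ on $U^{(i)}$, whatever the other users send.

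The mean of $|U^{(i)}|$ is $mt(1-m/Q)^{S-1}\ge mt\kappa_S$. By \eqref{eq:c2}, all $|U^{(i)}|$ exceed $k+\varepsilon n/(2S)$, except with exponentially small probability. The $k$ vectors are dependent on $U^{(i)}$ with probability at most $2^{k-|U^{(i)}|}$. Averaging over the vectors gives the required code.
\end{IEEEproof}

\section{Upper bound on the sum rate}

\begin{theorem}\label{th:upper}
There is $S_0$ with the following property. For every $S\ge S_0$ and $\varepsilon>0$ there is $\theta>0$ such that, for all large $Q$, we have $P_0\le2^{-\theta n}$ for every code that satisfies one of the conditions
\begin{enumerate}
\item[(a)] $t\le S^{1/5}$ and $\rho\ge\kappa_S+\varepsilon$;
\item[(b)] $t$ is arbitrary and $\rho\ge\kappa_S+S^{-1/5}$.
\end{enumerate}
\end{theorem}

The idea is that a user with many codewords can aim its ones at another user. Suppose that each user can cover a fraction $\gamma$ of a given small set. Then $S-1$ users leave a fraction $(1-\gamma)^{S-1}$ of it uncovered. We show that, for a suitable set and a suitable $\gamma$, the uncovered positions give at most $\gamma(1-\gamma)^{S-1}n\le\kappa_Sn/S$ bits about the word of the remaining user. Tacts in which $\gamma$ is very large need a separate argument.

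\subsection{Preliminaries}
In this section $S$ is fixed and large enough for the numerical inequalities below. By $o(n)$ we mean a quantity bounded by $n$ times a function of $Q$ and $S$ that vanishes as $Q\to\infty$. This function does not depend on $t$ or on the code. Put
\begin{gather*}
\mu=\frac{10\ln S}{S},\qquad\alpha=\frac{\ln S}{\sqrt S},\qquad K=1+\frac2\alpha,\\
a_0=10\alpha\log\frac1\alpha,\qquad\gamma_0=\frac1{3Sa_0}.
\end{gather*}
For an integer $s$ with $S/2\le s\le S-1$ let
\[
\beta_s=\max_{0\le x\le1}x(1-x)^s=\frac{\kappa_{s+1}}{s+1}.
\]
Then $1/(eS)\le\beta_s\le1/(es)$.

Passing to a subcode does not decrease $P_0$. At the cost of $t\log(Q+1)=o(n)$ in $k$, we therefore assume that $|c_\tau|=m_\tau$ for all $c\in\cC$ and all $\tau$. A tact is \emph{light} if $m_\tau\le\mu Q$, and \emph{heavy} otherwise.

For a vector $\gamma=(\gamma_\tau)$, a \emph{$\gamma$-random} subset of $X$ contains each element of $X_\tau$ independently with probability $\gamma_\tau$. We apply \eqref{eq:c1} in the manner of the blowing-up lemma \cite{AGK}: for $f$ as in \eqref{eq:c1},
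\begin{equation}\label{eq:blow}
\Pb(f\ge u)\ge2^{-o(n)}\quad\Longrightarrow\quad\E f\ge u-o(n).
\end{equation}

\subsection{Covering by one user}
Let $G$ be a set of light tacts. We call $W\subseteq\Omega_G$ \emph{narrow} if $\sum_{\tau}(|W_\tau|-2\alpha Q)^+=o(n)$. We call $\gamma\in[0,1]^G$ a \emph{covering profile} if, for a $2\alpha$-random subset $T$ of $\Omega_G$,
\begin{equation}\label{eq:profile}
\E\min_{c\in\cC}\sum_{\tau\in G}\big(2\alpha\gamma_\tau Q-|c\cap T_\tau|\big)^+=o(n).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\gamma$ be a covering profile on $G$, let $W\subseteq\Omega_G$ be a fixed narrow set, and let $\pi$ be a random key. Using auxiliary randomness and only the permutations of the tacts in $G$, one can choose $b\in\cC$ and a $\gamma$-random subset $A$ of $W$ such that $\E|A\setminus\pi b|=o(n)$.
\end{lemma}
\begin{IEEEproof}
For each $\tau\in G$ list $\Omega_\tau$, beginning with the elements of $W_\tau$. Let $W'_\tau$ consist of the first $N_\tau$ elements, where the $N_\tau\sim\mathrm{Bin}(Q,2\alpha)$ are independent of each other and of $\pi$. Then $\E|W\setminus W'|\le o(n)+t\sqrt Q=o(n)$.

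The set $T=\pi^{-1}W'$ is a $2\alpha$-random subset of $\Omega_G$. Let $b=b(T)$ attain the minimum in \eqref{eq:profile}, and put $g_\tau=|b\cap T_\tau|$. Given $T$, the sets $\pi b\cap W'_\tau$ are independent uniform $g_\tau$-subsets of $W'_\tau$.

Draw independent $g'_\tau\sim\mathrm{Bin}(N_\tau,\gamma_\tau)$. Obtain $A'_\tau\subseteq W'_\tau$ from $\pi b\cap W'_\tau$ by adding or removing random elements until the size is $g'_\tau$. Given $T$, the set $A'$ is a $\gamma$-random subset of $W'$. Unconditionally $g'_\tau\sim\mathrm{Bin}(Q,2\alpha\gamma_\tau)$, so \eqref{eq:profile} gives
\[
\E|A'\setminus\pi b|=\sum_\tau\E(g'_\tau-g_\tau)^+\le t\sqrt Q+o(n).
\]
Let $A$ be the union of $A'\cap W$ and an independent $\gamma$-random subset of $W\setminus W'$.
\end{IEEEproof}

\subsection{Number of indistinguishable codewords}
For $R\subseteq W\subseteq\Omega_G$ define
\[
\varphi_W(R)=\log\max_{X\subseteq R}\big|\{c\in\cC:\ c_G\subseteq W,\ c\cap R=X\}\big|.
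\]
Adding a position to $R$ cannot increase $\varphi_W$, and decreases it by at most $1$.

The next lemma is the main step. One random process produces both a covering profile for the interfering users and a set $W$ for them to cover. The way $W$ is built is in the spirit of the container method \cite{ST}.

\begin{lemma}\label{lem:main}
Every set $G$ of light tacts has a covering profile $\gamma$ with the following property. Let $B=\{\tau\in G:\gamma_\tau>\gamma_0\}$, let $S/2\le s\le S-1$, and let $a_\tau=\max\{a_0,(1-\gamma_\tau)^s\}$. Then there is a narrow $W\subseteq\Omega_G$ such that, for an $a$-random subset $R$ of $W$,
\[
\E\varphi_W(R)\ge k-\beta_sQ|G|-5\mu\log(1/\alpha)\,Q|B|-o(n).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the process.} Give every codeword mass $1$. At any moment, let $Z$ be the total mass and let $p(j)$ be the fraction of it carried by the words containing $j$. Let $\xi_j$, $j\in\Omega_G$, be independent and uniform on $[0,1]$. Each $j\in\Omega_G$ is examined once, and $\xi_j$ is read only then. The sets $V$ and $I$ are initially empty.

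If $p(j)<\alpha/2$ when $j$ is examined, we call $j$ \emph{rare} and act as follows.
\begin{itemize}
\item If $\xi_j\le\alpha$, multiply the masses of the words containing $j$ by $K$, and add $j$ to $V$.
\item If $\xi_j>\alpha$, delete the words containing $j$.
\end{itemize}
Otherwise we add $j$ to $I$ and act as follows.
\begin{itemize}
\item If $\xi_j\le2\alpha$, delete the words not containing $j$.
\item If $2\alpha<\xi_j\le a_0$, split the words according to whether they contain $j$, and keep the class of larger mass.
\item If $\xi_j>a_0$, do nothing.
\end{itemize}
All ties are broken by a fixed rule. Some word always survives.

In the first stage, as long as there is an unexamined position with $p(j)<\alpha/2$, we examine the first such position. Let $U$ be the set of positions left unexamined, and let $W$ be the union of $U$ and the current set $V$. In the second stage we examine $U$ in a fixed order.

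Since $\sum_{j\in\Omega_\tau}p(j)=m_\tau\le\mu Q$, we have $|U_\tau|\le2\mu Q/\alpha\le\alpha Q$. Every $j\in V$ has $\xi_j\le\alpha$. Hence
\begin{equation}\label{eq:narrow}
\E\sum_\tau(|W_\tau|-2\alpha Q)^+\le t\sqrt Q.
\end{equation}

\emph{Step 2: the total mass.} We claim that $\log Z+a_0|I|$ is a submartingale. At a rare position with $p=p(j)$ its expected increment is
\[
\alpha\log(1+2p/\alpha)+(1-\alpha)\log(1-p)\ge2p-2p=0.
\]
At a position of $I$ the expected increment is
\[
2\alpha\log(2p)+(a_0-2\alpha)\log\big(2\max\{p,1-p\}\big).
\]
This is nonnegative for $p\ge1/2$. On $[\alpha/2,1/2]$ it is concave in $p$, it vanishes at $1/2$, and at $\alpha/2$ it equals $(a_0-2\alpha)\log(2-\alpha)-2\alpha\log(1/\alpha)\ge0$. The claim follows.

The increments are bounded in terms of $S$. By Chebyshev's inequality, with probability at least $0.9$ the process ends with
\begin{equation}\label{eq:mass}
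\log Z\ge k-a_0|I|-o(n).
\end{equation}

Put $x_\tau=|\{j\in I_\tau:\xi_j\le2\alpha\}|$ and $J=\{j\in I:\xi_j>a_0\}$. Both $x_\tau-2\alpha|I_\tau|$ and $|J_\tau|-(1-a_0)|I_\tau|$ are sums of martingale differences, and their second moments are at most $Q$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:counts}
\sum_\tau\Big(\big|x_\tau-2\alpha|I_\tau|\big|+\big||J_\tau|-(1-a_0)|I_\tau|\big|\Big)=o(n).
\end{equation}
By \eqref{eq:narrow}, $W$ is narrow with probability at least $0.9$.

\emph{Step 3: the profile.} A surviving word $c$ has mass $K^{|c\cap V|}$ and satisfies $c_G\subseteq I\cup V\subseteq W$. All the survivors agree on $W\setminus(J\cup V)$. Group them by the vector $(|c\cap V_\tau|)_{\tau\in G}$. Let $\cF$ be the group of largest mass and let $y=(y_\tau)$ be its vector. Then
\begin{equation}\label{eq:F}
\log|\cF|\ge\log Z-\sum_\tau y_\tau\log K-t\log(Q+1).
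\end{equation}

The pair $(x,y)$ takes at most $(Q+1)^{2t}$ values. We can therefore fix a value for which the following event $\cE$ has probability at least $2^{-o(n)}$: the pair takes this value, $W$ is narrow, and \eqref{eq:mass} and \eqref{eq:counts} hold. From now on $x$ and $y$ denote this fixed value. Define
\[
\gamma_\tau=\frac{x_\tau+y_\tau}{2\alpha Q}.
\]

Let $T=\{j:\xi_j\le2\alpha\}$. On $\cE$ every $c\in\cF$ has $|c\cap T_\tau|\ge x_\tau+y_\tau$ for all $\tau\in G$. In particular $\gamma_\tau\le\mu/(2\alpha)<1$. The minimum in \eqref{eq:profile} vanishes on $\cE$, and it changes by at most $1$ when a position is added to $T$. By \eqref{eq:blow}, applied to its negative, $\gamma$ is a covering profile. Note that $\gamma$ does not depend on $s$.

\emph{Step 4: the set $R$.} Let $\xi'_j$ be new independent uniform variables. Put $j\in I_\tau$ into $R$ if $\xi_j\le a_\tau$, and put $j\in W_\tau\setminus I$ into $R$ if $\xi'_j\le a_\tau$. Whether $j\in I$ is decided before $\xi_j$ is read. So each $j\in U_\tau$ enters $R$ with probability $a_\tau$, conditionally on all the variables of the positions examined earlier. The positions of $W\setminus U$ use only $\xi'$. Hence, given the first stage, $R$ is an $a$-random subset of $W$.

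Now condition on the \emph{record} of the process, that is, on which of the five actions was taken at each position. The record determines whether $\cE$ holds, and we assume that it does. The words of $\cF$ already agree on $R\setminus(J\cup V)$. We make them agree on $R\cap V$ and then on $R\cap J$.

Given the record, $R\cap V$ is an $a$-random subset of $V$. Reset the masses of the words of $\cF$ to $1$ and go through $V$. Skip the tacts with $y_\tau=0$, where no word of $\cF$ meets $V$. In the other tacts $a_\tau<1$. If $j\in V_\tau\setminus R$, multiply the masses of the words containing $j$ by $3^{1/(1-a_\tau)}$. If $j\in V_\tau\cap R$, split the words at $j$ and keep the class of larger mass. By concavity of $z^{1-a_\tau}$,
\[
(1-a_\tau)\log\big(1-p+3^{1/(1-a_\tau)}p\big)\ge\log(1+2p).
\]
So the expected increment of the logarithm of the total mass is at least $\log\big((1+2p)\max\{p,1-p\}\big)\ge0$. In the end each mass is at most $3^{\sum_\tau y_\tau/(1-a_\tau)}$, where terms with $y_\tau=0$ are read as zero. The expected logarithm of the number of survivors is therefore at least $\log|\cF|-2\sum_\tau y_\tau/(1-a_\tau)$.

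Keeping the most common pattern on $R\cap J$ costs at most $|R\cap J|$ further bits. For $j\in J$ the variable $\xi_j$ is conditionally uniform on $(a_0,1]$. By \eqref{eq:counts}, the conditional mean of $|R\cap J|$ is $\sum_\tau(a_\tau-a_0)|I_\tau|+o(n)$.

Together with \eqref{eq:mass}--\eqref{eq:F} this shows that, for every record in $\cE$, the conditional mean of $\varphi_W(R)$ is at least
\begin{equation}\label{eq:target}
k-\sum_{\tau\in G}L_\tau-o(n),
\end{equation}
where
\[
L_\tau=\frac{a_\tau x_\tau}{2\alpha}+y_\tau\Big(\log K+\frac2{1-a_\tau}\Big).
\]
Since $0\le\varphi_W\le n$, the value $\varphi_W(R)$ is at least its conditional mean minus $1$ with conditional probability at least $1/(n+1)$. Averaging over $W$, we find a fixed narrow $W$ such that, for an $a$-random $R\subseteq W$, the value $\varphi_W(R)$ is at least \eqref{eq:target} with probability at least $2^{-o(n)}$. By \eqref{eq:blow}, $\E\varphi_W(R)$ is at least \eqref{eq:target} as well.

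\emph{Step 5: estimate of $L_\tau$.} If $\gamma_\tau=0$, then $L_\tau=0$. If $0<\gamma_\tau<1/(10S)$, then $1-a_\tau\ge S\gamma_\tau/4$. Using $\log K\le1/(2\alpha)$ and $y_\tau\le2\alpha\gamma_\tau Q$, we get
\[
L_\tau/Q\le\gamma_\tau+16\alpha/S\le1/(3S)\le\beta_s.
\]
If $\gamma_\tau\ge1/(10S)$, then $1-a_\tau\ge1-e^{-1/20}>1/21$. Since $2\alpha(\log K+42)\le a_0\le a_\tau$, we get
\[
L_\tau/Q\le a_\tau\gamma_\tau\le\max\{\beta_s,\ a_0\gamma_\tau\}.
\]
For $\tau\notin B$ we have $a_0\gamma_\tau\le1/(3S)\le\beta_s$. For $\tau\in B$ we have $a_0\gamma_\tau\le a_0\mu/(2\alpha)=5\mu\log(1/\alpha)$.
\end{IEEEproof}

\subsection{Probability of good keys}
\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
We may take $\pi_1$ to be the identity. Call $c,c'\in\cC$ \emph{confusable} if there are $b_2,\dots,b_S\in\cC$ such that $\pi_2b_2\cup\dots\cup\pi_Sb_S$ contains all the positions where $c$ and $c'$ differ. Let $D$ be the logarithm of the largest size of a pairwise confusable family. For good keys $D=0$.

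A transposition in $\pi_i$ alters the sets $\pi_ib$ at two fixed positions only, and a quarter of any family agrees on these positions. So it changes $D$ by at most $2$. By \eqref{eq:c2},
\begin{equation}\label{eq:P0}
P_0\le2\exp\big(-(\E D)^2/(8Sn)\big).
\end{equation}
It remains to bound $\E D$ from below.

\emph{Step 1: splitting the tacts and the users.} Put $\eta=S^{-0.22}$ and $r=\lceil S^{0.55}\rceil$. Start with the set $G$ of all light tacts and apply Lemma~\ref{lem:main}. If $|B|\ge\eta t$, remove $B$ from $G$ and apply the lemma again. This stops after removing sets $B_1,\dots,B_d$, where $0\le d\le1/\eta$. Each $B_\ell$ comes with a covering profile that exceeds $\gamma_0$ on $B_\ell$.

Let $G$, $\gamma$ and $B$ refer to the last application, so that $|B|<\eta t$. The tacts are now split into $G$, the set $B^*=B_1\cup\dots\cup B_d$, and the set $H$ of heavy tacts. Among users $2,\dots,S$ form two disjoint teams of $rd$ users each. Call the other $s=S-1-2rd$ of them \emph{ordinary}. We have $S-s\le3S^{0.77}$, so $s\ge S/2$.

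\emph{Step 2: the tacts of $G$ and $H$.} Take $W$ from Lemma~\ref{lem:main} for this $s$. Apply Lemma~\ref{lem:cover} independently to each ordinary user $i$, obtaining $b_i$ and $A_i$. Let $Y=\bigcup_i\pi_ib_i$.

The set $W\setminus\bigcup_iA_i$ contains each position of $W_\tau$ independently with probability $(1-\gamma_\tau)^s\le a_\tau$. On average, $W\setminus Y$ has only $o(n)$ positions outside this set. So the bound of Lemma~\ref{lem:main} holds for $\E\varphi_W(W\setminus Y)$.

The words $b_i$ do not depend on the permutations of the heavy tacts. Hence a position of $\Omega_H$ lies outside $Y$ with probability at most $(1-\mu)^s\le S^{-5}$. Take the family counted by $\varphi_W(W\setminus Y)$ and keep its most common pattern on $\Omega_H\setminus Y$. We obtain a family $\cF_0$ whose words agree on $\Omega_{G\cup H}\setminus Y$, and
\begin{multline*}
\E\log|\cF_0|\ge k-\beta_sQ|G|-5\mu\log(1/\alpha)\,Q|B|\\
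-S^{-5}Q|H|-o(n).
\end{multline*}
The family $\cF_0$ is independent of the keys of the two teams. If $d=0$, it is pairwise confusable.

\emph{Step 3: the tacts of $B^*$.} Let $d\ge1$. A team can cover almost all of one codeword in $B^*$, but we need an exact cover of the difference of two codewords. We get it by a variant of the own-subset argument of \cite{EFF}.

For $c\in\cC$ let $\Lambda_1(c)$ be a smallest set of the form $c_{B^*}\setminus\bigcup_i\pi_ib_i$, where $i$ runs over the first team and $b_i\in\cC$. Define $\Lambda_2(c)$ in the same way for the second team. Assign $r$ members of a team to each $B_\ell$. Apply Lemma~\ref{lem:cover} independently to each of them, with the profile of $B_\ell$ and the set $c_{B_\ell}$, which is narrow because $\mu\le2\alpha$. For every fixed $c$ this gives
\[
\E|\Lambda_1(c)|\le(1-\gamma_0)^rn+o(n)\le S^{-6}n+o(n),
\]
and the same for $\Lambda_2(c)$.

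Let $X$ be uniform on $\cF_0$. By subadditivity and concavity of entropy, the entropy of $(\Lambda_1(X),\Lambda_2(X))$ given $\cF_0$ and the keys is at most
\[
2nh(S^{-6})+o(n)\le S^{-5}n+o(n),
\]
where $h$ is the binary entropy function. A random variable of entropy $u$ takes some value with probability at least $2^{-u}$. So there is a subfamily $\cF_1\subseteq\cF_0$ on which $\Lambda_1$ and $\Lambda_2$ are constant, with $\E\log|\cF_1|\ge\E\log|\cF_0|-S^{-5}n-o(n)$.

Let $c,c'\in\cF_1$. The first team can cover all of $c_{B^*}$ except $\Lambda_1(c)$. But $\Lambda_1(c)=\Lambda_1(c')\subseteq c'$, so it covers all of $(c\setminus c')_{B^*}$. In the same way the second team can cover all of $(c'\setminus c)_{B^*}$. The ordinary users cover the remaining differences. Thus $\cF_1$ is pairwise confusable.

\emph{Step 4: the sum rate.} We have proved that $\E D\ge(\rho-\rho')n/S-o(n)$, where
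\[
\rho'=S\beta_s\frac{|G|}t+5S\mu\log(1/\alpha)\frac{|B|}t+2S^{-4},
\]
and the last term is absent if $|G|=t$. Moreover,
\[
S\beta_s\le S/(es)\le\kappa_S+2S^{-0.23}.
\]

In case (b) the second term of $\rho'$ is at most $50\eta\ln S\log S$, so $\rho'\le\kappa_S+S^{-1/5}/2$.

In case (a) we have $\eta t<1$, so $B$ is empty. If $|G|=t$, then $d=0$, $s=S-1$ and $\rho'=\kappa_S$. Otherwise $|G|/t\le1-S^{-1/5}$, and
\[
\rho'\le(1-S^{-1/5})(\kappa_S+2S^{-0.23})+2S^{-4}\le\kappa_S.
\]

In both cases $\rho-\rho'\ge\min\{\varepsilon,S^{-1/5}/2\}$, and \eqref{eq:P0} completes the proof.
\end{IEEEproof}

\begin{remark}
The two confused tuples differ in the message of one user only. So the bound holds even for a receiver that is told the messages of all the other users.
\end{remark}

\begin{remark}
A system that has to work for all delays, without block synchronization, has to work for equal delays. So Theorem~\ref{th:upper} applies to it. In particular it applies to the construction of \textup{\cite{FZSF}} with any $q$, any $m$ and any outer code.
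\end{remark}

\section{Permutation of subranges}
Let $t=1$ and $Q=Mq$. As in \cite{FZSF}, divide the subchannels into $M$ subranges of $q$ subchannels. In this section the key of a user is a uniform permutation of the $M$ subranges, which keeps the order inside each subrange. The keys are still independent, the code is still common, and $P_0$ is defined as before.

The construction combines the codes of Tolhuizen \cite{T} with distributed rate splitting \cite{CY}.

\subsection{Inner code}
The following lemma is a two-level form of the construction in \cite{T}.

\begin{lemma}\label{lem:inner}
Let $q$ be large and even, and let $w=\lfloor q/2-\log(8(q+1))\rfloor$. There is an injective map $\psi:\F_{2^w}\times\F_{2^w}\to\{0,1\}^q$ such that, for every word $b$ in its image, $v$ is determined by $u$, $b$ and $\psi(u,v)\vee b$.
\end{lemma}
\begin{IEEEproof}
For a binary $(q/2)\times q$ matrix $\mathbf{H}$, let $\cA$ be the set of words of weight $q/2$ whose ones mark independent columns of $\mathbf{H}$. A random square binary matrix is nonsingular with probability greater than $1/4$. So we can fix $\mathbf{H}$ with $|\cA|\ge2^q/(4(q+1))$.

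Split $\cA$ by the syndrome $\mathbf{H}c$. There are at most $2^{q/2}$ classes, each of size at most $2^{q/2}$. The classes with fewer than $2^w$ words contain at most half of $\cA$. So at least $2^w$ classes have at least $2^w$ words each. Let $u$ select such a class and let $v$ select a word $\psi(u,v)$ in it.

The disjunction with $b\in\cA$ shows $\psi(u,v)$ outside the ones of $b$. The syndrome, which is known from $u$, determines the other entries, because their columns are independent.
\end{IEEEproof}

\subsection{Transmission}
Fix $0<\nu<1$, an integer $L$ and a small $\delta>0$. Put
\[
f_0=(1-\nu)^{S-1},\qquad f_1=(S-1)\nu(1-\nu)^{S-2}.
\]
A codeword occupies the first $m=L\lfloor\nu M/L\rfloor$ subranges, which are divided into $L$ equal \emph{layers}. Each occupied subrange carries a word $\psi(u,v)$.

The $m$ symbols $u$ form a word of a linear code over $\F_{2^w}$ of rate $f_0-\delta$. The $m/L$ symbols $v$ of layer $\ell$, $1\le\ell\le L$, form a word of a linear code of rate $f_0+f_1(\ell-1)/L-\delta$. The dimensions are rounded down, and the $L+1$ outer codes carry separate parts of the message.

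\subsection{Reception}
In a subrange occupied by one user only, the base station reads $u$ and $v$. By correcting erasures it first recovers all the symbols $u$ of all the users.

It then decodes the layers $\ell=1,\dots,L$ in turn, each for all the users. At step $\ell$ the inner words of the lower layers are known. By Lemma~\ref{lem:inner}, a symbol $v$ of layer $\ell$ can now also be read if its subrange is shared with exactly one other user, who has a lower layer there. The remaining symbols of the layer are corrected as erasures.

\subsection{Sum rate}
\begin{theorem}\label{th:sub}
Let the keys permute subranges. For every $S\ge2$, $0<\nu<1$ and $\varepsilon>0$ there are $q$ and $\theta>0$ such that, for all large $Q$ divisible by $q$, some code has $P_0\ge1-2^{-\theta Q}$ and
\[
\rho\ge S\nu\left(f_0+f_1/4\right)-\varepsilon.
\]
In particular, $\nu=1/S$ gives $\rho\ge\frac54\kappa_S-\varepsilon$.
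\end{theorem}
\begin{IEEEproof}
All the erasure patterns depend on the keys only, and not on the messages. As $M\to\infty$, the expected fraction of unerased symbols tends to $f_0$ for the symbols $u$, and to $f_0+f_1(\ell-1)/L$ for the symbols $v$ of layer $\ell$. A transposition of two subranges changes each of these counts by at most $2$. By \eqref{eq:c2}, for every user every fraction exceeds the rate of its code by $\delta/2$, except with exponentially small probability.

In this event, random generator matrices have full rank on the unerased positions, again except with exponentially small probability. Then the keys are good. We fix the matrices by averaging.

As $M\to\infty$ the relative sum rate tends to
\[
S\nu\,\frac wq\Big(2f_0+\frac{L-1}{2L}f_1-2\delta\Big).
\]
Since $w/q\to1/2$, it remains to take $q$ and $L$ large and $\delta$ small. For $\nu=1/S$ we have $f_0=f_1=\kappa_S$.
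\end{IEEEproof}

\begin{remark}
For $\nu=\lambda/S$ and $S\to\infty$ the value $S\nu(f_0+f_1/4)$ tends to $e^{-\lambda}(\lambda+\lambda^2/4)$. At $\lambda=\sqrt5-1$ this exceeds $0.47$, while $1/e<0.37$.
\end{remark}

\section{Conclusion}
We have studied zero-error transmission in a vector disjunctive channel, where the users share one code and permute the subchannels publicly and at random. For aligned codewords and $Q\to\infty$, the largest relative sum rate tends to $1/e$ as the number of users grows. For $S\ge S_0$ and $t\le S^{1/5}$ it is exactly the collision channel value $(1-1/S)^{S-1}$. Permuting long subranges instead of subchannels gains a factor of $5/4$ over this value for every $S\ge2$.

Three questions remain open. The constant $S_0$ given by our proof is very large, and we do not know whether the formula holds for small $S$. For $t>S^{1/5}$ our bounds differ by $S^{-1/5}$. For permutations of subranges we have only a lower bound.

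\end{document}
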